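\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\hide}{\mathrm{hide}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\He}{\mathrm{He}}

\title{Robust Learning of Multi-index Models in Polynomial Time\\ via Noisy Linear Observations}
\author{Claude}
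\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Multi-Index Models (MIMs) with finitely many labels, Gaussian examples and adversarial label noise. A $K$-MIM is \emph{well-behaved} if label noise of rate $\zeta$ cannot cancel its conditional moments of degree at most $m$, unless the subspace conditioned on already determines it up to error $\tau$. Diakonikolas, Iakovidis, Kane and Zarifis learn such models to error $\tau+\opt+\eps$ with $d^{O(m)}2^{\poly(K\Gamma/\eps)}$ samples and time, where $\Gamma$ is the Gaussian surface area. Later work reached quasi-polynomial time in $1/\eps$ for classes with sandwiching polynomials.

We obtain the same error in \emph{polynomial time} for every well-behaved MIM. Fix $m$, $K$, the number of labels and $\mu>0$, and let the noise rate be at most $(1-\mu)\zeta$. Our algorithm runs in time $d^{O(m)}\poly(\Gamma/\eps)$ and draws $\widetilde O(d^{\max(1,m/2)})\poly(\Gamma/\eps)$ samples. The exponent $m/2$ is optimal in the Statistical Query model. No lower bound on the size of the moments is assumed.
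\end{abstract}

\section{Introduction}

This paper gives a robust learner for multi-index models whose running time is polynomial in both the dimension and the inverse accuracy. We begin with the setting and the question it raises.

\begin{definition}[Multi-Index Model]
Let $\Y$ be finite. A function $f:\R^d\to\Y$ is a $K$-MIM if $f(x)=f(x^W)$ for a $K$-dimensional subspace $W$, where $x^W$ is the projection of $x$ onto $W$.
\end{definition}

The learner receives i.i.d.\ pairs $(x,y)$ with $x\sim\cN(0,I_d)$. The labels are arbitrary, and we write $\opt=\Pr[y\ne f(x)]$. The goal is a hypothesis $h$ with small error $\Pr[h(x)\ne y]$. Both $W$ and the function on $W$ are unknown. We assume $d\ge2K$ throughout.

\paragraph{Motivation: The Cost of Accuracy}
Diakonikolas, Iakovidis, Kane and Zarifis \cite{DIKZ25} showed that the dependence of this problem on $d$ is governed by the least degree $m$ at which noise cannot cancel the conditional moments of $f$. Their algorithm grows a subspace and estimates moments in each cell of a fine grid on it. Adversarial noise can add $\poly(1/\eps)$ irrelevant directions to the subspace, so the grid has $2^{\poly(1/\eps)}$ cells. Random noise adds none, and in that case their algorithm is polynomial in $1/\eps$. It is natural to ask whether this difference is real.
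\begin{center}
\emph{Can every well-behaved MIM be learned under adversarial label noise\\ in time polynomial in $d$ and $1/\eps$?}
\end{center}
We show that it can, whenever the noise rate is below the tolerated rate by an arbitrarily small constant factor.

\subsection{Our Results}

\begin{definition}[Well-Behaved MIM]\label{def:wb}
Let $V$ be a subspace, $U$ the projection of $W$ onto $V^\perp$, and $y'$ a random label. The pair $(V,y')$ is \emph{$(m,\zeta)$-hiding} for $f$ if $\Pr[y'\ne f(x)]\le\zeta$ and
\[\E[p(x^U)\one(y'=i)\mid x^V]=0\quad\text{almost surely}\]
for all $i\in\Y$ and all mean-zero polynomials $p$ of degree at most $m$. We call $f$ \emph{$(m,\zeta,\tau)$-well-behaved} if, for every such pair, $\Pr[\phi(x^V)\ne f(x)]\le\tau$ for some function $\phi$.
\end{definition}

Definition 3.2 of \cite{DIKZ25} asks for more, namely a moment of size $\sigma$ on an $\alpha$ fraction of the values of $x^V$. For any $\alpha,\sigma>0$ it implies Definition~\ref{def:wb}.

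\begin{theorem}[Polynomial-Time Robust Learning; see Theorem~\ref{thm:main}]\label{thm:intro}
Fix $m,K,|\Y|$ and $\mu>0$. Let $f$ be an $(m,\zeta,\tau)$-well-behaved $K$-MIM of Gaussian surface area at most $\Gamma$, where $\Gamma\ge1$, and suppose $\zeta\ge(1+\mu)\opt+\eps$. There is an algorithm that draws $\widetilde O(d^{\max(1,m/2)})\poly(\Gamma/\eps)$ samples, runs in time $d^{O(m)}\poly(\Gamma/\eps)$, and with probability $2/3$ returns a hypothesis of error at most $\tau+\opt+\eps$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
&\textbf{Models}&\textbf{Samples}&\textbf{Runtime}\\\hline
\cite{DIKZ25}&well-behaved&$d^{O(m)}2^{\poly(\Gamma/(\eps\alpha\sigma))}$&$d^{O(m)}2^{\poly(\Gamma/(\eps\alpha\sigma))}$\\
\cite{DKM26}&sandwiched&$\poly(d/\eps)$&$\poly(d)\,2^{\mathrm{polylog}(1/\eps)}$\\
\cite{DIKM26}&sandwiched&$d^{O(m)}2^{\mathrm{polylog}(\Gamma/\eps)}$&$d^{O(m)}2^{\mathrm{polylog}(\Gamma/\eps)}$\\\hline
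This work&well-behaved&$\widetilde O(d^{\max(1,m/2)})\poly(\Gamma/\eps)$&$d^{O(m)}\poly(\Gamma/\eps)$\\\hline
\end{tabular}
\caption{General robust learners for MIMs, with $m$, $K$, $|\Y|$ and the relative slack fixed. The two middle rows also cover non-Gaussian marginals.}
\end{table}

For Gaussian marginals, the classes of \cite{DIKM26} are a special case of ours, and their quasi-polynomial bound becomes polynomial (Corollary~\ref{cor:apps}). Theorem~\ref{thm:main} also bounds the error for an arbitrary MIM. That bound and the exponent $m/2$ are matched by Statistical Query (SQ) lower bounds (Section~\ref{sec:sq}).

\begin{remark}
The exponent of $1/\eps$ is $\poly_m(K,|\Y|)\,\mu^{-2}\log(1/\mu)$. The purely additive hypothesis $\zeta\ge\opt+\eps$ of \cite{DIKZ25} is the case $\mu\approx\eps/\zeta$. So, for each fixed $m$, Theorem~\ref{thm:main} contains their main theorem, with polynomial dependence on $\Gamma$ and none on $\alpha$ or $\sigma$. In that case our bound is still exponential in $\poly(\zeta/\eps)$. We do not know whether this is necessary.
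\end{remark}

\subsection{Overview of Techniques}

\paragraph{Noisy Observations}
In place of a grid, we condition on $z=Ax+g$ with Gaussian $g$. Given $z$, the example is still Gaussian. Each round appends at most $K+1$ rows to $A$, and each row costs a constant factor in samples. Polynomial time therefore allows $O(\ell)$ rounds, where $\ell\approx\log(1/\eps)$.

Suppose the labels have a conditional \emph{first} moment of order $\mu\zeta$, and we observe a direction that nearly maximizes it. Then either we learn a constant amount of information about $x^W$, or the noise is biased in that direction. Both events can occur only logarithmically often (Proposition~\ref{prop:rounds}).

\paragraph{From Degree $m$ to Degree One}
It remains to find $K$ rows that create a large first moment. The obstacle is that noise of mass $\zeta$, placed in the Gaussian tails, has moments of size $\zeta\ell^{m/2}$. Spectral methods then leave a subspace of dimension $\ell^{O(m)}$, and searching it takes quasi-polynomial time. Moreover, a large moment may come from a tail of negligible mass, which is useless to observe.

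We handle the tails by truncating the dual certificate of well-behavedness (Proposition~\ref{prop:struct}). To avoid the search, we build an average of functions $q^{\ell-1}$, with $\deg q\le m$, that has the same moments as the labels. We then sample directions from the gradients $\nabla q$. The squared correlation of such a direction with the hidden subspace is $\Omega(1/\ell)$, in the sense of an exponential moment, for every fixed $m$ (Proposition~\ref{prop:dir}). So $O(\ell)$ directions suffice with probability $2^{-O(\ell)}$, and success can be tested.

\subsection{Prior Work}

The notion of well-behavedness and the iterative use of conditional moments are due to \cite{DIKZ25}. They were extended to real labels in \cite{DIKR25}, again with complexity exponential in $1/\eps$. The learners of \cite{DKM26,DIKM26} combine boosting with a moment-matching partition, and reach error $(1+c)\opt+\eps$ in quasi-polynomial time. The search over a subspace of polylogarithmic dimension is the stated bottleneck in \cite{DKM26}. For multiclass linear classifiers, \cite{DIM26,DKM26} give algorithms that are polynomial in $K$ as well, with errors $\widetilde O(K^{3/2}\sqrt{\opt})+\eps$ and $\widetilde O(K\opt)+\eps$. When $y$ depends only on $x^W$, the rate $d^{m/2}$ for subspace recovery is due to \cite{DPLB24,DLB25}.

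We borrow several tools. Conditioning on noisy linear observations is stochastic localization \cite{Eld13,EM22}, and Gaussian rejection sampling was used for halfspaces in \cite{DKS18}. That an event of probability $\zeta$ can be biased in only $O(\log(1/\zeta))$ directions is the idea of Chang's lemma \cite{Cha02}; a related potential drives the partitions in \cite{DKM26,DIKM26}. Reweighting by high powers of a polynomial appears in \cite{BKS17}. Our gradient bound uses the Maurey--Pisier rotation argument, as in \cite{EI20}. Our spectral estimator is a two-sample version of the one in \cite{DLB25}.

\subsection{Notation and Preliminaries}

The degree $m$ is fixed. The symbol $c_m$ denotes a constant depending only on $m$, and $C$ denotes a quantity at most $c_m(K|\Y|)^{c_m}$. Both may change between occurrences. We write $x^{\perp V}=x-x^V$, and $U^V$ for the projection of a subspace $U$ onto $V$. The letters $g,g',g'',g_t$ denote fresh standard Gaussians. Norms $\|\cdot\|_r$ of functions refer to the standard Gaussian measure. The surface area of $f$ is $\sum_i\liminf_{\delta\to0}\delta^{-1}\Pr[f(x)\ne i,\ \mathrm{dist}(x,f^{-1}(i))\le\delta]$.

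With $\He_k$ the monic Hermite polynomial, let
\[\He_k(u;w)=|u|^k\He_k(u\cdot w/|u|),\qquad M_k(h,u)=\E_{w\sim\cN(0,I)}[h(w)\He_k(u;w)].\]
Both are homogeneous polynomials of degree $k$ in $u$.

\begin{fact}\label{fact}
\emph{(a) Hypercontractivity \cite{Jan97}.} A polynomial $q$ of degree at most $m$, possibly vector-valued, satisfies $\|q\|_r\le c_m(r/s)^{m/2}\|q\|_s$ for $1\le s\le r$.

\emph{(b) Poincar\'e inequality \cite{Pis86}.} For $1\le r\le2$, $\|\phi-\E\phi\|_r\le\frac\pi2\|\nabla\phi\|_r$.

\emph{(c) Noise sensitivity \cite{Led94}.} If $f$ has surface area at most $\Gamma$, then $\Pr[f(x)\ne f(\sqrt{1-\delta^2}x+\delta g)]=O(\Gamma\delta)$.
\end{fact}

\subsection{Organization}
Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:apps} gives applications, and Section~\ref{sec:sq} gives lower bounds. The estimation subroutines are analyzed in Appendix~\ref{app}.

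\section{Learning Multi-Index Models in Polynomial Time}\label{sec:main}

Let $e_m(f,\zeta)$ be the supremum of $\min_\phi\Pr[\phi(x^V)\ne y']$ over all $(m,\zeta)$-hiding pairs $(V,y')$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\zeta\in(0,1]$, $\mu\in(0,1/2]$, $0<\eps\le\mu\zeta$ and $\Gamma\ge1$. Put
\[R=(\Gamma/\eps)^{O(K^2)}\,(1/\eps)^{C\mu^{-2}\log(1/\mu)}.\]
Let $f$ be a $K$-MIM of surface area at most $\Gamma$ with $\opt\le(1-\mu)\zeta$. Algorithm 1 draws $R\,d^{\max(1,m/2)}\log^{O(m)}(2d)$ samples and runs in time $R\,d^{O(m)}$. With probability $2/3$, its output has error at most $e_m(f,\zeta)+\mu\zeta+\eps$. If $f$ is $(m,\zeta,\tau)$-well-behaved, the error is also at most $\tau+\opt+\eps$.
\end{theorem}

Theorem~\ref{thm:intro} follows by decreasing $\mu$ and $\eps$ by constant factors. We set up the objects used by the algorithm before stating it.

Let $\ell$ be the least even integer with $\ell\ge2m+2+\ln(|\Y|/\eps)$, and let $\ell'=\ell/(\ell-1)$. Define the seminorm
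\[\|h\|_*=\sup\{\E[hq]:\ \deg q\le m,\ \E q=0,\ \|q\|_\ell\le1\}.\]
It is at most $\|h\|_{\ell'}$, and at most the $L^2$ norm of the part of $h$ of Hermite degrees $1,\dots,m$. If $|h|\le1$, then
\begin{equation}\label{eq:holder}
\|h\|_{\ell'}\le\|h\|_1^{1-1/\ell}\le e\,(\|h\|_1+e^{-\ell}).
\end{equation}
The second inequality follows by comparing $\|h\|_1$ with $e^{-\ell}$. Note that $e^{-\ell}\le\eps/|\Y|\le\zeta$.

\begin{definition}[Observations and Refinements]
A matrix $A\in\R^{k\times d}$ defines the \emph{observation} $z=Ax+g$. With $\Sigma=(I+A^\top A)^{-1}$, its \emph{residual} is $\xi=\Sigma^{-1/2}(x-\E[x\mid z])$. For a subspace $F$ and $r>0$, the \emph{refinement} $A[F,r]$ appends to $A$ the rows $\sqrt r\,v^\top\Sigma^{-1/2}$, where $v$ ranges over an orthonormal basis of $F$.
\end{definition}

The residual is a standard Gaussian independent of $z$. Given $z$, the value $f(x)$ depends only on $\xi^U$, where from now on $U=\Sigma^{1/2}W$. The observation of $A[F,r]$ is equivalent to the pair $(z,o)$ with $o=\xi^F+g^F/\sqrt r$. Refining multiplies $\det(I+A^\top A)$ by $(1+r)^{\dim F}$. We start from the empty matrix and use only $r\le4$, so this determinant is at most $5^k$.

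Three quantities are attached to $A$.
\begin{itemize}
\item $\hide(A)$ is the minimum of $\Pr[y'\ne y]$ over random labels $y'$ such that $\E[p(\xi^U)\one(y'=i)\mid z]=0$ for all $i$ and all mean-zero $p$ of degree at most $m$.
\item $\Delta_r(F)=\sum_i\E\,\big|\Pr[y=i\mid z,o]-\Pr[y=i\mid z]\big|$. By Jensen's inequality, this sum cannot grow if $o$ is replaced by a variable generated from $(z,o)$ and independent noise.
\item $G_A(v)=\sum_i\E\,\big|\E[\one(y=i)\,v\cdot\xi\mid z]\big|$ is a seminorm in $v$. We write $G_A^*=\max_{|v|=1}G_A(v)$.
\end{itemize}

Let $C_1\ge1$ be the constant of Proposition~\ref{prop:struct}. Set $\eps_1=\mu\zeta/(2C_1)$ and $\eps_2=\eps_1/(24K)$. For sufficiently large $C$, set
\[\gamma=\eps/C,\quad B=2^{C\ell},\quad\beta=C/\mu^2,\quad J=\lceil2\beta\ell K\rceil+2,\quad T=O(K\log(\Gamma/\eps))+C\ell/\mu^2.\]
By appending independent Gaussian coordinates to $x$, we may assume that the dimension exceeds $\ell+2K+J$. The next two lemmas are proved in Appendix~\ref{app}.

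\begin{lemma}[Subroutines]\label{lem:sub}
Let $A$ have $k$ rows. Each task below takes $d\,2^{O(k)}\poly(C/\eps)$ samples and time polynomial in this number.
\begin{enumerate}
\item[(a)] Sample from the law of $(\xi,y)$ given $z$, for any \emph{typical} $z$. The typical values form an explicit set of probability at least $1-\gamma$.
\item[(b)] \emph{Test} $A$: either reject, or accept and return a unit $v$ with $G_A(v)\ge\max(\eps_2,G_A^*/2)$. The test accepts whenever $G_A^*\ge3\eps_2$.
\item[(c)] Find a hypothesis of error at most $\min_\phi\Pr[\phi(z)\ne y]+\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Surrogates]\label{lem:sur}
Let $h:\R^n\to[0,1]$ with $n\le d$. Suppose we can sample $(w,b)$ with $w\sim\cN(0,I)$, $b\in\{0,1\}$ and $\E[b\mid w]=h(w)$. With $d^{\max(1,m/2)}(\log(2d)/\gamma)^{O(m)}$ samples and $c_m^\ell(d/\gamma)^{O(m)}$ time, we can find a function
\[\tilde h=\frac\lambda{n_0}\sum_{s=1}^{n_0}q_s^{\ell-1},\qquad \deg q_s\le m,\quad\|q_s\|_\ell\le1,\quad0\le\lambda\le8\|h\|_*+\gamma,\]
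such that $|M_k(h-\tilde h,u)|\le\gamma$ for all $1\le k\le m$ and $|u|\le1$.
\end{lemma}

These procedures can be amplified to failure probability $\delta$ at a $\mathrm{polylog}(1/\delta)$ cost. We amplify them so that, with probability $0.99$, no call fails. We then analyze the process in which each call is conditioned on success.

For a subspace $H$, let $o^H=\xi^H+g^H$, and define the random functions $h_i:H^\perp\to[0,1]$ by
\[h_i(w)=\Pr[y=i\mid z,\ o^H,\ \xi^{\perp H}=w].\]
For typical $(z,o^H)$, Lemma~\ref{lem:sub}(a) applied to $A[H,1]$ provides the samples needed to compute a surrogate for $h_i$. For the other values we use the surrogate $0$, with $\lambda=0$. Finally, for a polynomial $q$ let $\omega_q=q^{\ell-2m}(\ell|\nabla q|^2)^m$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Learning Multi-Index Models}
\begin{enumerate}
\item Let $A$ be the empty matrix.
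\item Repeat for at most $T$ rounds:
\begin{enumerate}
\item Run Algorithm 2 on $A$ independently $(1/\mu)^{C\ell/\mu^2}\log(100T)$ times.
\item For each subspace $F$ that was listed, test $A'=A[F,4]$ by Lemma~\ref{lem:sub}(b).
\item If some $A'$ is accepted, with vector $v$, set $A\gets A'[\mathrm{span}(v),1]$. Otherwise leave the loop.
\end{enumerate}
\item Return the hypothesis of Lemma~\ref{lem:sub}(c).
\end{enumerate}}}

\medskip
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 2: Proposing Refinements}

Let $H$ be any subspace of dimension $\ell+2K$. Repeat $J$ times:
\begin{enumerate}
\item List a uniformly random $K$-dimensional subspace of $H$.
\item Run the following trial until one succeeds, at most $B^2$ times.
\begin{enumerate}
\item Draw $(z,o^H)$ and a uniform $i\in\Y$. Compute a surrogate for $h_i$.
\item Draw $q$ uniformly from $q_1,\dots,q_{n_0}$, and a standard Gaussian $w\in H^\perp$.
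\item With probability $\min(1,\lambda\omega_q(w)/B)$, succeed with $v=\nabla q(w)/|\nabla q(w)|$.
\end{enumerate}
If no trial succeeds, let $v$ be any unit vector in $H^\perp$.
\item Set $H\gets H+\mathrm{span}(v)$.
\end{enumerate}}}
\end{center}

\subsection{Structural Result: Truncating the Dual Certificate}

If the moments are expensive to hide, then either a refinement inside $H$ changes the label distribution, or some moment points out of $H$. It is essential that $C_1$ below contains no power of $\log(1/\eps)$.

\begin{proposition}[Structural Result]\label{prop:struct}
Let $U^H\subseteq F\subseteq H$ with $\dim F=K$. Define
\[\Sig(H)=\E\sum_{i\in\Y}\sum_{k=1}^m\ \sup_{u\in U,\,|u|\le1}|M_k(h_i,u^{\perp H})|.\]
Then $\hide(A)\le C_1\big(\Delta_1(F)+\Sig(H)\big)$, where $C_1\le c_m(K|\Y|)^{c_m}$.
\end{proposition}

\begin{proof}
Let $p=(p_i)_{i\in\Y}$ range over mean-zero polynomials in $\xi^U$ of degree at most $m$, whose coefficients are bounded functions of $z$. Put
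\[\mathcal L(y',p)=\Pr[y'\ne y]+\E[p_{y'}(\xi)].\]
The randomized rules $(z,\xi,y)\mapsto y'$ form a convex, weak-$*$ compact set. On this set $\mathcal L$ is affine and continuous, and it is also affine in $p$. By the minimax theorem, $\hide(A)=\min_{y'}\sup_p\mathcal L=\sup_p\min_{y'}\mathcal L$. So we fix $p$ and construct $y'$. We work conditionally on $z$ until the last line.

Let $\pi_i=\Pr[y=i]$, and call a most likely label $0$. Replace $p_i$ by $p_i-p_0$. This does not change $\mathcal L$, and now $p_0=0$. Let $o=\xi^F+g^F$ be the projection of $o^H$ onto $F$. With $g'$ standard on $F$, put $b=o+g'$ and $b'=o-g'$. Given $(\xi,y)$, these two vectors are independent with law $\cN(\xi^F,2I_F)$.

\emph{Step 1: bad labels.} Let $N_i(b)$ be the Euclidean norm of the coefficient vector of $w\mapsto p_i(b+w)$, in orthonormal coordinates on $U$. Let $\psi_i(b)=\E[\,|p_i(\xi)|\mid b]$. Given $b$, the vector $\xi$ is Gaussian with mean $b/3$ and covariance between $\frac23I$ and $I$. For such a covariance, the $L^2$ norm and the coefficient norm of a degree-$m$ polynomial in $K$ variables agree up to a factor $C$. With Fact~\ref{fact}(a), this gives $N_i(b/3)\le C\psi_i(b)$.

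Let $s_j=1-j/(2mK)$ for $0\le j\le m$. The coefficient vector is a polynomial of degree at most $m$ in $b$. Lagrange interpolation along the ray through $b$ therefore gives
\[N_i(b)\le C\max_jN_i(s_jb/3)\le C\max_j\psi_i(s_jb).\]
The density of $s_jb$ is at most $s_j^{-K}\le2$ times the density of $b$. Let $\kappa=3|\Y|^2$. For a suitable $C_0\le C$, a union bound and Markov's inequality give
\[\Pr[N_i(b)>C_0]\le2(m+1)\Pr[\psi_i(b)\ge(2m+3)\kappa]\le\E(\psi_i(b)-\kappa)_+/\kappa.\]
Call $i$ \emph{bad} at $b$ if $\psi_i(b)\ge\kappa$ or $N_i(b)>C_0$. Then
\begin{equation}\label{eq:bad}
\E[(|p_i(\xi)|-\kappa)\one(i\text{ bad})]\ge\E(\psi_i(b)-\kappa)_+-\kappa\Pr[N_i(b)>C_0]\ge0.
\end{equation}

\emph{Step 2: the new label.} Let $\bar\pi=\sum_{i\text{ bad}}\pi_i$ and $\theta=\min(1,2|\Y|\bar\pi)$. Both are functions of $b$. Let $a=-\min_jp_j(\xi)\ge0$. With probability $\theta$, let $y'$ be a minimizer of $p_j(\xi)$. Otherwise let $y'=0$ if $y$ is bad, and $y'=y$ if it is not. Then $\mathcal L\le\E\Psi_y$, where
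\[\Psi_i=\theta(1-a)+(1-\theta)\big(\one(i\text{ bad})+\one(i\text{ not bad})\,p_i(\xi)\big).\]
We split $\E\Psi_y=\E\sum_i\pi_i\Psi_i+\E\sum_i(\one(y=i)-\pi_i)\Psi_i$.

\emph{Step 3: the first sum is at most zero.} Let $P_\pm=\sum_{i\text{ bad}}\pi_i(\pm p_i(\xi))_+$. We have $P_-\le\bar\pi a$. Also $\sum_i\pi_i(p_i+a)\ge P_++a/|\Y|$, because the label $0$ is never bad and $\pi_0\ge1/|\Y|$. Hence
\begin{align*}
\sum_i\pi_i(\Psi_i-p_i)&=\theta\Big(1-\sum_i\pi_i(p_i+a)\Big)+(1-\theta)(\bar\pi-P_++P_-)\\
&\le\theta+\bar\pi-P_+-\theta a/|\Y|+(1-\theta)P_-.
\end{align*}
The last two terms sum to at most $-P_-$ if $\theta<1$, and to at most $-P_-/|\Y|$ if $\theta=1$. Since $\theta+\bar\pi\le3|\Y|\bar\pi$, the whole expression is at most $|\Y|^{-1}\sum_{i\text{ bad}}\pi_i(\kappa-|p_i|)$. Now use \eqref{eq:bad} and $\E p_i=0$.

\emph{Step 4: the second sum.} The common term $\theta(1-a)$ cancels. What remains of $\Psi_i$ is $\chi_i'(b)+\chi_i(b)p_i(\xi)$, where $\chi_i,\chi_i'\in[0,1]$ and $\chi_i(b)=0$ unless $N_i(b)\le C_0$.

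Let $\tilde p_i(w)=\E\,p_i(w+\sqrt{-2}\,g'')$, with $g''$ standard on $F$. This operation inverts convolution with $\cN(0,2I_F)$. So $\E[\tilde p_i(b'+\xi^{\perp H})\mid\xi,y,b]=p_i(\xi^F+\xi^{\perp H})$. The right side equals $p_i(\xi)$, because $H\cap F^\perp$ is orthogonal to $U$. After averaging over $g'$, we may therefore replace $\Psi_i$ by
\[\phi_i(o,\xi^{\perp H})=\E_{g'}\big[\chi_i'(o+g')+\chi_i(o+g')\,\tilde p_i(o-g'+\xi^{\perp H})\big].\]
Since $o-g'=b-2g'$, the polynomial $w\mapsto\tilde p_i(o-g'+w)$ has coefficient norm at most $CN_i(b)(1+|g'|)^m$. Hence, for every $o$, the function $\phi_i$ is a polynomial in $(\xi^{\perp H})^U$ with coefficients at most $C$.

By polarization, each monomial is a combination of powers $(u\cdot\xi^{\perp H})^k$, with $u$ in a fixed finite subset of the unit ball of $U$. Expanding these powers in Hermite polynomials gives
\[\phi_i=c_{i}(o)+\sum_{k=1}^m\sum_uc_{i,k,u}(o)\He_k(u^{\perp H};\xi),\qquad|c_i|+\sum_{k,u}|c_{i,k,u}|\le C.\]
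Multiply by $\one(y=i)-\pi_i$, sum over $i$, and take expectations, now also over $z$. The terms $c_i$ contribute at most $C\Delta_1(F)$. The other terms have mean zero given $(z,o^H)$, so they contribute at most $C\,\Sig(H)$.
\end{proof}

\subsection{Finding a Relevant Direction}

The moments of $q^{\ell-1}$ in a direction $u$ are controlled by the gradient of $q$ in that direction. Define
\[\cI_q(u)=\big(\E[q^{\ell-2m}(\ell\,\partial_uq)^{2m}]\big)^{1/(2m)}.\]

\begin{lemma}[Powers of a Polynomial]\label{lem:pow}
Let $\deg q\le m$, $\|q\|_\ell\le1$, $|u|\le1$ and $1\le k\le m$. Then:
\begin{enumerate}
\item[(a)] $\E\omega_q\le c_m$ and $\E\omega_q^2\le c_m^\ell$.
\item[(b)] $|M_k(q^{\ell-1},u)|\le c_m(\cI_q(u)+\cI_q(u)^m)$.
\item[(c)] $\|\partial_uq^{\ell-1}\|_{\ell'}\le\cI_q(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Bernstein's inequality says that a trigonometric polynomial $t$ of degree $m$ satisfies $\int|t'|^r\le m^r\int|t|^r$ for $r\ge1$. Apply it to $t(\theta)=q(w\cos\theta+g\sin\theta)$ and average over $w,g$. Rotation invariance gives $\|\nabla q(w)\cdot g\|_r\le m\|q\|_r$. For even $r$, the left side is at least $\sqrt{r/e}\,\|\nabla q\|_r$. H\"older's inequality now gives $\E\omega_q\le(em^2)^m\|q\|_\ell^\ell$ and $\E\omega_q^2\le(em^2)^{2m}\|q\|_{2\ell}^{2\ell}$. By Fact~\ref{fact}(a), $\|q\|_{2\ell}\le c_m$.

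(b) Assume $q\ne0$. Let $\pi$ be the measure with density $q^\ell$ relative to the Gaussian. Its mass is at most $1$. Let $D=\ell\,\partial_uq/q$, so that $\cI:=\cI_q(u)=\|D\|_{L^{2m}(\pi)}$. Let $X=\|u\cdot w\|_{L^{2m}(\pi)}$. Gaussian integration by parts gives
\[X^{2m}=\int\big((2m-1)|u|^2(u\cdot w)^{2m-2}+D\,(u\cdot w)^{2m-1}\big)\,d\pi\le2mX^{2m-2}+\cI X^{2m-1}.\]
Thus $X\le\sqrt{2m}+\cI$. A second integration by parts gives
\[|M_k(q^{\ell-1},u)|=\big|\E[\partial_u(q^{\ell-1})\He_{k-1}(u;w)]\big|\le c_m\int|D|\,(1+|u\cdot w|)^{m-1}|q|^{-1}\,d\pi.\]
Since $\|1/q\|_{L^2(\pi)}^2=\E q^{\ell-2}\le1$, H\"older's inequality bounds this by $c_m\cI(1+X)^{m-1}$.

(c) We have $|\partial_uq^{\ell-1}|\le|q|^{(\ell-2)/2}\cdot|q|^{\ell/2}|D|$. The first factor has $L^{2\ell/(\ell-2)}$ norm at most $1$. The second has $L^2$ norm $\|D\|_{L^2(\pi)}\le\cI$. Apply H\"older's inequality.
\end{proof}

Call $H$ \emph{good} if $\Delta_3(F)\ge\eps_1$ for some $K$-dimensional $F$ with $U^H\subseteq F\subseteq H$.

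\begin{proposition}[Correlation of a Sampled Direction]\label{prop:dir}
Suppose $\hide(A)>\mu\zeta$ and $H$ is not good. Then the vector $v$ from Step 2 of Algorithm 2 satisfies $\E\exp(\beta\ell|v^U|^2)\ge2$.
\end{proposition}

\begin{proof}
Fix a $K$-dimensional $F$ with $U^H\subseteq F\subseteq H$. Then $\Delta_1(F)\le\Delta_3(F)<\eps_1$. Expectations refer to a single trial unless we say otherwise. Define
\[\cI=\sup_{u\in U,\,|u|\le1}\cI_q(u^{\perp H}),\qquad\Lambda=\E\lambda,\qquad\iota=\big(\E[\lambda\cI^{2m}]/\Lambda\big)^{1/(2m)}.\]
By Jensen's inequality, $\E[\lambda\cI^j]\le\Lambda\iota^j$ for $1\le j\le2m$. Atypical observations have probability at most $\gamma$, and their effect is included in the terms $C\gamma$ below.

\emph{Step 1: the signal is large.} Proposition~\ref{prop:struct} gives $\Sig(H)\ge\eps_1$. Lemmas~\ref{lem:sur} and~\ref{lem:pow}(b) give $\Sig(H)\le C\E[\lambda(\cI+\cI^m)]+C\gamma$. By the choice of $\gamma$, we get $\Lambda>0$ and
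\begin{equation}\label{eq:lower}
\mu\zeta\le C\Lambda(\iota+\iota^m).
\end{equation}

\emph{Step 2: the surrogates are small.} We claim that
\begin{equation}\label{eq:upper}
\Lambda\le C\zeta+C\Lambda\iota.
\end{equation}
By the singular value decomposition, $U$ has an orthonormal basis $u_1,\dots,u_K$ whose projections onto $H$ are pairwise orthogonal. The same then holds for their projections onto $H^\perp$. Let $s_j=|u_j^{\perp H}|$. Let $U_1$ be spanned by the vectors $u_j^{\perp H}$ with $s_j\le1/3$, and $U_2$ by the others. Write $h^Z$ for the conditional expectation of $h$ given the projection onto $Z$. For $h=h_i$, decompose
\[h-h^{\{0\}}=(h-h^{U_1+U_2})+(h^{U_1+U_2}-h^{U_1})+(h^{U_1}-h^{\{0\}}).\]
Replacing $y$ by $f(x)$ changes the value of $\sum_i\E\|\cdot\|_1$ on each bracket by at most $4\opt$. After this replacement, the first bracket vanishes. For the third bracket, the value is then at most
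\begin{equation}\label{eq:third}
2\sum_i\E\,\big|\Pr[f(x)=i\mid z,o^H,\xi^{U_1}]-\Pr[f(x)=i\mid z]\big|.
\end{equation}

Given $(o^H,\xi^{U_1})$, the variables $u_j\cdot\xi$ are independent. Their variance is $(1-s_j^2)/2$ if $s_j\le1/3$, and $(1-s_j^2)/2+s_j^2$ otherwise. Given the observation of $A[F,3]$, they are independent with variance $(1-s_j^2)/4+s_j^2$, which is no larger in either case. So, as regards the joint law with $\xi^U$, the first posterior mean can be generated from the second with independent noise. Therefore \eqref{eq:third} is at most $2(\Delta_3(F)+4\opt)=O(\zeta)$. By \eqref{eq:holder}, the first and third brackets have expected $\|\cdot\|_*$ norm $O(\zeta)$.

In the second bracket, replace $h$ by $\tilde h$. This costs $C\gamma$, by Lemma~\ref{lem:sur} and polarization in $U_1+U_2$, which has dimension at most $K$. Next apply Fact~\ref{fact}(b) in the variables of $U_2$, and then Lemma~\ref{lem:pow}(c):
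\[\E\|\tilde h^{U_1+U_2}-\tilde h^{U_1}\|_{\ell'}\le\frac\pi2\sum_{j:\,s_j>1/3}\frac1{s_j}\E\|\partial_{u_j^{\perp H}}\tilde h\|_{\ell'}\le5K\,\E[\lambda\cI].\]
Since $\lambda\le8\|h\|_*+\gamma$, this proves \eqref{eq:upper}.

\emph{Step 3: sampling.} By \eqref{eq:upper}, either $\iota\ge1/C$ or $\Lambda\le C\zeta$. Using \eqref{eq:lower} in the second case, we get $\iota\ge\mu/C$ in both. Then \eqref{eq:lower} also gives $\Lambda\iota^{2m}\ge\zeta\mu^{2m}/C\ge2^{-C\ell}$.

Let $X=\ell|v^U|^2\le\ell$, where $v$ is the normalized gradient in the trial. By the definitions of $\omega_q$ and $\cI_q$, we have $\E[\lambda\omega_qX^m]\ge\Lambda\iota^{2m}$. Capping $\lambda\omega_q$ at $B$ loses at most $\ell^m\E[(\lambda\omega_q)^2]/B\le c_m^\ell/B$, by Lemma~\ref{lem:pow}(a) and $\lambda\le9$. By the choice of $B$,
\[\E[\min(\lambda\omega_q,B)X^m]\ge\Lambda\iota^{2m}/2.\]
In particular, a trial succeeds with probability at least $\Lambda\iota^{2m}/(2\ell^mB)\ge B^{-2}$. So some trial succeeds with probability at least $1/2$. Since $\E\min(\lambda\omega_q,B)\le c_m\Lambda$, the vector that is finally chosen satisfies $\E X^m\ge\iota^{2m}/(4c_m)\ge\mu^{2m}/C$. For that vector, $\E e^{\beta X}\ge\beta^m\E X^m/m!\ge2$.
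\end{proof}

\subsection{Finding a Refinement}

A good subspace has dimension $\Theta(\ell)$, which is too large to append in every round. We show that $F$ need only be guessed to constant accuracy, because a random error is unlikely to align with the noise.

\begin{lemma}[Random Subspaces]\label{lem:guess}
Let $H$ be good, of dimension $n\ge\ell+2K$. With probability at least $(\mu/C)^{O(Kn)}$, a uniformly random $K$-dimensional $\hat F\subseteq H$ satisfies $G^*_{A[\hat F,4]}\ge3\eps_2$.
\end{lemma}

\begin{proof}
Let $F$ witness that $H$ is good, and let $\xi'=\xi^H-\xi^F$. In coordinates adapted to $F$, the subspace $\hat F$ is the row space of a Gaussian matrix $(G_1\ G_2)$, with $G_1$ of size $K\times K$. It is also the row space of $(I\ \Theta)$, where $\Theta=G_1^{-1}G_2$.

Let $\theta\le1/4$. Suppose that in absolute value all entries of $G_1-2\sqrt nI$ are at most $1/K$, and all entries of $G_2$ are at most $\theta/\sqrt K$. Then $\|\Theta\|_F\le\theta$. So $\Pr[\|\Theta\|_F\le\theta]\ge(\theta/K)^{O(Kn)}$. Condition on $\|\Theta\|_F\le\theta$. The law of $\Theta$ remains invariant under rotations on the right.

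Define $o_\Theta=\xi^F+\Theta\xi'+(I/3-\Theta\Theta^\top)^{1/2}g$. Since $(I+\Theta\Theta^\top)/4\preceq I/3-\Theta\Theta^\top$, this vector can be generated from the observation of $A[\hat F,4]$. Let $\phi_i(z,o_0)\in\{\pm1\}$ be the signs of the terms in $\Delta_3(F)$. Then
\[\Delta_4(\hat F)\ge D(\Theta):=\sum_i\E\big[(\one(y=i)-\Pr[y=i\mid z])\,\phi_i(z,o_\Theta)\big],\qquad D(0)=\Delta_3(F).\]
The vector $\xi'$ is independent of $(z,\xi^U,\xi^F)$. So the law of $(z,f(x),o_\Theta)$ does not depend on $\Theta$, and only the event $y\ne f(x)$ contributes to $D(\Theta)-D(0)$. Given $\xi$, Pinsker's inequality bounds the total variation distance between $o_\Theta$ and $o_0$ by $O(|\Theta\xi'|+\theta^2)$. Averaging over $\Theta$ gives
\[\E_\Theta|D(\Theta)-D(0)|\le O(\theta)\,\E\Big[\one(y\ne f(x))\Big(1+\frac{|\xi'|}{\sqrt{n-K}}\Big)\Big]=O(\theta\zeta).\]
The last step uses H\"older's inequality, \eqref{eq:holder}, and $\|\xi'\|_\ell\le\sqrt{n-K+\ell}$. Take $\theta=\mu/C$. By Markov's inequality, $\Delta_4(\hat F)\ge\eps_1/2$ with conditional probability at least $1/2$.

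It remains to pass to first moments. Let $o=\xi^{\hat F}+g^{\hat F}/2$ and $\hat\xi=\sqrt5(\xi^{\hat F}-\frac45o)$. Each of the $K$ coordinates of $\hat\xi$ is the inner product of the new residual with a unit vector. The gradient of $\Pr[y=i\mid z,o]$ with respect to the standard Gaussian $2o/\sqrt5$ equals $2\E[\one(y=i)\hat\xi\mid z,o]$. So Fact~\ref{fact}(b) gives $\Delta_4(\hat F)\le\pi K\,G^*_{A[\hat F,4]}$, and $G^*_{A[\hat F,4]}\ge\eps_1/(8K)=3\eps_2$.
\end{proof}

\begin{proposition}[Success of the Search]\label{prop:search}
If $\hide(A)>\mu\zeta$, then with probability at least $\mu^{C\ell/\mu^2}$, Algorithm 2 lists a subspace $F$ with $G^*_{A[F,4]}\ge3\eps_2$.
\end{proposition}

\begin{proof}
Let $H_0,\dots,H_J$ be the successive subspaces. For an orthonormal basis $u_1,\dots,u_K$ of $U$, let $\Phi_j=\sum_a|u_a^{H_j}|^2\in[0,K]$. Adding $v$ increases this potential by $|v^U|^2$. Let $p_j$ be the probability that $H_j$ is the first good subspace, and let
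\[X_j=\E\big[e^{\beta\ell\Phi_j}\one(H_0,\dots,H_{j-1}\text{ are not good})\big].\]
Proposition~\ref{prop:dir} gives $X_{j+1}\ge2(X_j-e^{\beta\ell K}p_j)$. Suppose $p_j\le e^{-\beta\ell K}/4$ for all $j<J$. Then $X_{j+1}-\frac12\ge2(X_j-\frac12)$ and $X_0\ge1$. Hence $X_J\ge2^{J-1}>e^{\beta\ell K}$, which is impossible. So some $p_j$ exceeds $e^{-\beta\ell K}/4$. Apply Lemma~\ref{lem:guess}, with $n\le\ell+2K+J\le C\ell/\mu^2$.
\end{proof}

\subsection{Bounding the Number of Rounds}

\begin{proposition}\label{prop:rounds}
Algorithm 1 updates $A$ fewer than $T$ times.
\end{proposition}

\begin{proof}
Fix the matrices chosen by the algorithm, and take a fresh example $(x,y)$. Let $z_t,\xi_t,G_t$ belong to the matrix $A'$ accepted in round $t$, and let $v_t$ be its vector. All later observations determine $z_t$ and $v_t\cdot\xi_t+g_t$.

Let $\tilde x=\sqrt{1-\delta^2}\,x^W+\delta g^W$. By Fact~\ref{fact}(c), some $\delta=\Theta(\eps/\Gamma)$ gives $\Pr[y\ne f(\tilde x)]\le\opt+\eps\le\zeta$. Define
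\[X_t=\E[v_t\cdot\xi_t\mid z_t,\tilde x],\qquad s_t^2=\E X_t^2,\qquad\nu_t=v_t\cdot\xi_t+g_t-X_t.\]
All variables other than the labels are jointly Gaussian. Thus $X_t$ is independent of $z_t$, and $\nu_t\sim\cN(0,2-s_t^2)$ is independent of $(z_t,\tilde x)$. The pair $(z_t,\tilde x)$ determines $\nu_1,\dots,\nu_{t-1}$.

\emph{Rounds with $s_t>1/4$.} Given $z_t$, the mutual information between $\tilde x$ and $v_t\cdot\xi_t+g_t$ is $\frac12\ln\frac2{2-s_t^2}\ge s_t^2/4$. By the chain rule and data processing, these terms sum to at most the mutual information between $\tilde x$ and $x$, which is $K\ln(1/\delta)$. So there are at most $64K\ln(1/\delta)$ such rounds.

\emph{Rounds with $s_t\le1/4$.} Let $T'$ be their number. Since $X_t$ is independent of $z_t$, we have $\E[X_t\mid x,z_t]=w_t\cdot\xi_t$ for a vector with $|w_t|\le s_t$. Given $x$, the label is independent of all auxiliary Gaussians. Therefore
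\[\sum_i\E\,\big|\E[\one(y=i)\nu_t\mid z_t]\big|=G_t(v_t-w_t)\ge G_t(v_t)-G_t^*/4\ge\eps_2/2.\]
Let $\sigma_{t,i}(z_t)\in\{\pm1\}$ be the signs of the inner expectations. Let $Z_i=\sum_t\sigma_{t,i}(z_t)\nu_t$, summed over these $T'$ rounds. Each summand is a centered Gaussian independent of $\tilde x$ and of the earlier summands. So $Z_i$ is a centered Gaussian of variance at most $2T'$, independent of $\tilde x$. In particular $\E Z_{f(\tilde x)}=0$, and H\"older's inequality gives
\[T'\eps_2/2\le\E[Z_y-Z_{f(\tilde x)}]\le2\,\zeta^{1-1/\ell}\,\big\|\max_i|Z_i|\big\|_\ell=O(\zeta\sqrt{T'\ell}).\]
Here we used $\zeta\ge e^{-\ell}$ and $|\Y|\le e^\ell$. Hence $T'=O(\ell\zeta^2/\eps_2^2)\le C\ell/\mu^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:rounds}, the loop ends with a round in which nothing is accepted. By Proposition~\ref{prop:search}, a round with $\hide(A)>\mu\zeta$ ends in this way with probability at most $1/(100T)$. So the final matrix satisfies $\hide(A)\le\mu\zeta$ with probability $0.99$. Let $y'$ attain $\hide(A)$. Then $\Pr[y'\ne f(x)]\le\zeta$.

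We turn $y'$ into a hiding pair in the original space $\R^d$. Let $a=\E[x^W\mid z]$. The vector $x^W-a$ is a linear function of $\xi^U$ and is independent of $z$. Let $S$ be its covariance on $W$, so that $0\prec S\preceq I$. Since $d\ge2K$, there is an isometry $O:W\to W^\perp$. Put
\[V=\{(I-S)^{1/2}w+OS^{1/2}w:\ w\in W\},\qquad\tilde a=\E[x^W\mid x^V].\]
The conditional covariance of $x^W$ given $x^V$ is $S$. So $(\tilde a,x^W)$ has the same law as $(a,x^W)$. Draw a label $\tilde y$ from $(\tilde a,x^W)$, using the conditional law of $y'$ given $(a,x^W)$.

The moments of $y'$ in $x^W-a$ vanish given $z$, and hence given $a$. Also, $x^W-\tilde a$ is an invertible linear function of the projection of $x$ onto $W^{V^\perp}$. Given $x^V$, the law of $(x^W,\tilde y)$ depends only on $\tilde a$. Thus $(V,\tilde y)$ is $(m,\zeta)$-hiding, and the best predictors of $f(x)$ and $\tilde y$ from $x^V$ are functions of $\tilde a$.

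It follows that some function of $a$, and hence of $z$, predicts $y'$ with error at most $e_m(f,\zeta)$. It predicts $y$ with error at most $e_m(f,\zeta)+\mu\zeta$. If $f$ is well-behaved, some function of $z$ predicts $f(x)$ with error at most $\tau$, and so predicts $y$ with error at most $\tau+\opt$. Lemma~\ref{lem:sub}(c) gives both error bounds.

\paragraph{Sample and Computational Complexity}
Every matrix used has $k\le(K+1)T+\ell+2K+J$ rows, so $2^{O(k)}\le(\Gamma/\eps)^{O(K^2)}2^{C\ell/\mu^2}$. The number of tests and surrogate computations is at most $2TJB^2(1/\mu)^{C\ell/\mu^2}\log(100T)$. Lemma~\ref{lem:sub}(a) needs only $2^{O(k)}/\gamma^2$ examples per conditional sample, with no factor of $d$, as its proof shows. Since $\ell\le C\log(1/\eps)$, Lemmas~\ref{lem:sub} and~\ref{lem:sur} give the stated bounds.\qed

\section{Algorithmic Applications}\label{sec:apps}

Following \cite{DIKM26}, call a Boolean class \emph{$(m,c)$-sandwiched} if it is closed under fixing the projection onto a subspace, and each member $f$ admits polynomials $p_-\le f\le p_+$ of degree at most $m$ with $\E[p_+-p_-]\le c$. In this section, $\opt$ is the least error in the class.

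\begin{corollary}\label{cor:apps}
\begin{enumerate}
\item[(a)] Fix $K,m$ and $c\le1/10$. An $(m,c)$-sandwiched class of $K$-MIMs of surface area at most $\Gamma$ can be learned to error $(1+O(c))\opt+\eps$ with the resources of Theorem~\ref{thm:intro}.
\item[(b)] With $\widetilde O(d)(1/\eps)^{\poly(K)}$ samples and $\poly(d)(1/\eps)^{\poly(K)}$ time, one can learn $K$-class linear classifiers to error $O(\opt)+\eps$, and intersections of $K$ halfspaces to error $K\widetilde O(\opt)+\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take labels in $\{0,1\}$. Let $(V,y')$ be $(m,\zeta)$-hiding, with $U$ as in Definition~\ref{def:wb}, and condition on $x^V$. By averaging, the sandwiching polynomials of the restricted function may be taken to depend only on $x^U$. Given either value of $y'$, the vector $x^U$ has Gaussian moments up to degree $m$. So $\Pr[f=1\mid y'=1]-\Pr[f=1\mid y'=0]\le c$ if both labels occur. In all cases $\Pr[f\ne y']\ge(1-c)\min_i\Pr[y'=i]$. Averaging over $x^V$ gives $e_m(f,\zeta)\le\zeta/(1-c)$.

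Run Algorithm 1 with $\mu=c$ and accuracy $c\eps$, for each $\zeta=\eps(1+c)^j\le1$. Return the best output on a validation sample, and rescale $\eps$.

(b) By \cite[Sections 2.1 and 4]{DIKZ25}, these classes have surface area $\poly(K)$. For all $\zeta$, they are $(1,\zeta,O(\zeta))$- and $(2,\zeta,K\widetilde O(\zeta))$-well-behaved, respectively. Take $\mu=1/2$ and search over $\zeta$ in the same way.
\end{proof}

\section{Statistical Query Lower Bounds}\label{sec:sq}

The oracle $\mathrm{VSTAT}(N)$ returns the mean $p$ of a $[0,1]$-valued query up to error $\max(1/N,\sqrt{p(1-p)/N})$. It models $N$ samples. The next bound is the argument of \cite[Theorem 5.1]{DIKZ25}, with the exponent tracked as in \cite{DIKR25}. We include it to show that Theorem~\ref{thm:main} is tight, and claim no new technique.

\begin{theorem}[SQ Lower Bound]\label{thm:sq}
Fix $K,|\Y|,m,\zeta$, $\eps>0$ and $c\in(0,1)$, and let $d$ be large. Suppose that an SQ algorithm reaches error $e_m(f,\zeta)-\eps$ with probability $2/3$, for all rotations of $f$ and all label noise of rate at most $\zeta$. Then it makes $2^{d^{\Omega(c)}}$ queries, or a query to $\mathrm{VSTAT}(N)$ with $N\ge d^{(1-c)(m+1)/2}$.
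\end{theorem}

\begin{proof}
Take a hiding pair $(V,y')$ whose value is at least $e_m(f,\zeta)-\eps/2$. Let $t$ and $w$ be the coordinates of $x$ in $W^V$ and $W^{V^\perp}$. Together they determine $f(x)$. Let $r_i(t,w)=\Pr[y'=i\mid t,w]$ and $\pi_i(t)=\Pr[y'=i\mid t]$. The function $r_i-\pi_i$ has no Hermite terms of degree at most $m$ in $w$.

Write points of $\R^d$ as $(t,x')$. For a matrix $P$ with orthonormal rows, let $D_P$ have label probabilities $r_i(t,Px')$. This is a rotation of $f$ with noise at most $\zeta$. Let $D_0$ have label probabilities $\pi_i(t)$. Every hypothesis has error at least $e_m(f,\zeta)-\eps/2$ under $D_0$. So the learner and one more query distinguish $D_P$ from $D_0$.

By the Hermite expansion and $\E_wr_i^2\le\pi_i$, the correlation of $D_P$ and $D_Q$ relative to $D_0$ satisfies
\[\Big|\sum_i\E\frac{(r_i(t,Px')-\pi_i(t))(r_i(t,Qx')-\pi_i(t))}{\pi_i(t)}\Big|\le|\Y|\,\|PQ^\top\|^{m+1}.\]
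Random choice gives $s=2^{\Omega(d^{c/2})}$ matrices with pairwise $\|PQ^\top\|\le Kd^{c/4-1/2}$. By \cite{FGR17}, a family of $s$ distributions with pairwise correlations at most $\rho$ and self-correlations at most $|\Y|$ requires $\Omega(s\rho/|\Y|)$ queries to $\mathrm{VSTAT}(1/(6\rho))$. Take $\rho=\Theta(d^{-(1-c/2)(m+1)/2})$.
\end{proof}

\begin{corollary}[The Exponent $m/2$ Is Optimal]
For each $m\ge2$ there are $\zeta>0$ and an $(m,\zeta,1/10)$-well-behaved $1$-MIM of surface area $O(m)$ with the following property. For every $c\in(0,1)$, learning its rotations to error $1/4$ from clean labels takes $2^{d^{\Omega(c)}}$ queries, or a query to $\mathrm{VSTAT}(N)$ with $N\ge d^{(1-c)m/2}$.
\end{corollary}

\begin{proof}
By the Hobby--Rice theorem \cite{HR65}, some $\pm1$ function with at most $m$ sign changes is orthogonal to $1,x_1,\dots,x_1^{m-1}$ under the Gaussian. Write it as $f=\mathrm{sign}\,p(x_1)$ with $\deg p\le m$. Then $e_{m-1}(f,0)=1/2$, and Theorem~\ref{thm:sq} gives the lower bound.

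Let $(V,y')$ be $(m,\zeta)$-hiding. Condition on $x^V$, let $\eta$ be the conditional noise rate, and scale $p$ so that $\|p\|_2=1$. Then
\[\E|p|=\E[fp]\le\E[y']\E[p]+2\sqrt\eta\le|\E p|+2\sqrt\eta.\]
So the positive or the negative part of $p$ has mean at most $\sqrt\eta$. By \cite{CW01}, $\Pr[|p|\le s]=O(ms^{1/m})$. Taking $s=\eta^{m/(2m+2)}$ shows that the restriction of $f$ is $c_m\eta^{1/(2m+2)}$-close to a constant. By Jensen's inequality, $f$ is $c_m\zeta^{1/(2m+2)}$-close to a function of $x^V$. Choose $\zeta$ small.
\end{proof}

\appendix
\section{Omitted Content from Section~\ref{sec:main}}\label{app}

\subsection{Proof of Lemma~\ref{lem:sub}}

(a) Keep an example $(x,y)$ with probability $e^{-|z-Ax|^2/2}$. By Bayes' rule, a kept example has the conditional law given $z$. The probability of keeping an example is
\[a(z)=\det(I+AA^\top)^{-1/2}\exp\big(-\tfrac12z^\top(I+AA^\top)^{-1}z\big).\]
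The quadratic form has the $\chi^2_k$ law, so $\E\,a(z)^{-1/2}\le5^{k/4}2^{k/2}\le3^k$. Call $z$ typical if $a(z)\ge\gamma^29^{-k}$, and apply Markov's inequality.

(b) Draw $n=\poly(C/\eps)$ observations $z_j$. The vectors $\E[\one(y=i)\xi\mid z_j]$ have norm at most $1$. By symmetrization and contraction, the resulting empirical version of $G_A$ has expected uniform error $O(|\Y|/\sqrt n)$ on the unit sphere. The bounded differences inequality gives concentration. For typical $z_j$, use (a) to compute estimates $m_{ij}$ of these vectors within $\gamma$, from $O(d/\gamma^2)$ conditional samples. Otherwise set $m_{ij}=0$. Then $\hat G(v)=\frac1n\sum_{i,j}|m_{ij}\cdot v|$ is within $\eps_2/10$ of $G_A(v)$ for all unit $v$.

We have $\max_{|v|=1}\hat G(v)=\max_\sigma|\frac1n\sum_{i,j}\sigma_{ij}m_{ij}|$, where $\sigma$ ranges over sign vectors. A positive semidefinite quadratic form can be maximized over sign vectors in polynomial time, within any factor below $2/\pi$ \cite{Nes98}. Normalizing the resulting sum gives a unit $v$ with $\hat G(v)\ge\frac34\max\hat G$. Accept if $\hat G(v)\ge2\eps_2$. If $G_A^*\ge3\eps_2$, then $\hat G(v)\ge\frac34\cdot2.9\eps_2$, so the test accepts. If the test accepts, then $G_A(v)\ge1.9\eps_2$ and $G_A^*\le\frac43G_A(v)+\eps_2/4\le2G_A(v)$.

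(c) Store $n$ examples $(x_j,y_j)$. The quantity $(n\,a(z))^{-1}\sum_j\one(y_j=i)e^{-|z-Ax_j|^2/2}$ is an unbiased estimate of $\Pr[y=i\mid z]$, with variance at most $1/(n\,a(z))$. Predict the label with the largest estimate. The expected excess error over the best function of $z$ is at most $\gamma+2|\Y|3^k/(\gamma\sqrt n)$. For suitable $n$, the excess error is therefore at most $\eps/4$ with probability $0.99$.

This predictor uses the noise $g$ and the appended coordinates. By Markov's inequality, fixing them at random values raises the error by at most $\eps/4$, with probability $\Omega(\eps)$. Try $O(1/\eps)$ values, estimate their errors within $\eps/4$, and keep the best.\qed

\subsection{Proof of Lemma~\ref{lem:sur}}

Let $\gamma'=\gamma/c_m$ for a large enough $c_m$.

\emph{Step 1: reducing the dimension.} Fix $k\le m$. Let $\mathbf H(w)$ be the normalized Hermite tensor of order $k$, viewed as an $n\times n^{k-1}$ matrix. It satisfies $\E\langle\mathbf H,Z\rangle^2\le\|Z\|_F^2$ for every tensor $Z$. Let $M=\E[b\mathbf H(w)]$. Then $\|M\|_F\le1$ and $M_k(h,u)=\sqrt{k!}\,\langle M,u^{\otimes k}\rangle$. Let $\hat M$ be the empirical mean of $b\mathbf H$ over $N\ge n$ samples.

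We use the following inequality \cite[Theorem I]{Tro16}. For independent centered $d_1\times d_2$ matrices $S_j$, let $v=\max(\|\sum_j\E S_jS_j^\top\|,\|\sum_j\E S_j^\top S_j\|)$. Then
\[\Big(\E\Big\|\sum_jS_j\Big\|^2\Big)^{1/2}\le O(\log(d_1+d_2))\Big(\sqrt v+\big(\E\max_j\|S_j\|^2\big)^{1/2}\Big).\]
Apply it to $(\hat M-M)Q^\top$, for a fixed matrix $Q$ with $n'\le n^m$ rows. For unit $u$, we have $\E|\mathbf HQ^\top u|^2\le n\|Q\|^2$ and $\E|Q\mathbf H^\top u|^2\le n'\|Q\|^2$. So $v\le\max(n,n')\|Q\|^2/N$. By Fact~\ref{fact}(a), applied to the Frobenius norm, the last term is at most $\log^{O(m)}(2N)\sqrt{nn'}\,\|Q\|/N$. Therefore
\begin{equation}\label{eq:tropp}
\big(\E\|(\hat M-M)Q^\top\|^2\big)^{1/2}\le\log^{O(m)}(2dN)\sqrt{\max(n,n')/N}\;\|Q\|.
\end{equation}

Take independent copies $\hat M_1,\hat M_2$, and write
\[\hat M_1\hat M_2^\top-MM^\top=(\hat M_1-M)\hat M_2^\top+M(\hat M_2-M)^\top.\]
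Use \eqref{eq:tropp} with $Q=I$ to bound $\|\hat M_2\|$, and then with $Q=\hat M_2$ and $Q=M$. The expected norm of the left side is at most $\log^{O(m)}(2dN)\big(\sqrt{n/N}+n^{\max(1,k/2)}/N\big)$. Repeat, keep an estimate that is close to most of the others, and symmetrize it. Within the stated sample bound, this gives a matrix within $\gamma'^2$ of $MM^\top$ in operator norm.

Let $L$ be spanned by the eigenvectors of these matrices with eigenvalue above $2\gamma'^2$, over all $k\le m$. Since $\mathrm{tr}\,MM^\top\le1$, we have $\dim L\le m/\gamma'^2$. Every unit $u\perp L$ satisfies $|M^\top u|\le2\gamma'$. Replacing $u$ by $u^L$ in one tensor factor at a time gives
\[|M_k(h,u)-M_k(h,u^L)|\le\gamma/2\qquad\text{for }|u|\le1.\]
Let $\Pi$ be the orthogonal projection onto the mean-zero polynomials on $L$ of degree at most $m$. From $\gamma^{-O(m)}$ fresh samples, compute $\hat p$ in this space with $\|\hat p-\Pi h\|_2\le\gamma'$.

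\emph{Step 2: matching the moments.} We use the perceptron proof of the approximate Carath\'eodory theorem. Fix $\lambda\le9$, and set $\rho_1=0$. For $s=1,\dots,n_0$, do the following.
\begin{enumerate}
\item Find $\nu>0$ with $\E\rho_s^\ell\le\nu^\ell\le2\E\rho_s^\ell$, and put $q_s=\rho_s/\nu$. If $\rho_s=0$, put $q_s=0$.
\item Find $a_s$ in the range of $\Pi$ with $\|a_s-\Pi q_s^{\ell-1}\|_2\le\gamma'$.
\item Put $\rho_{s+1}=\rho_s+\hat p-\lambda a_s$.
\end{enumerate}
The first two items need only Gaussian samples that we generate ourselves. By Fact~\ref{fact}(a), the relevant relative or absolute variances are at most $c_m^\ell$, which gives the stated time. The same fact gives $\|a_s\|_2\le c_m\ell^{m/2}$. By construction $\|q_s\|_\ell\le1$, and
\[\E[a_s\rho_s]\ge(\tfrac12-\gamma')\|\rho_s\|_\ell\ge\tfrac14\|\rho_s\|_\ell,\qquad\E[\hat p\rho_s]\le(\|h\|_*+\gamma')\|\rho_s\|_\ell.\]
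If $\lambda\ge4(\|h\|_*+\gamma')$, it follows that $\|\rho_{s+1}\|_2^2\le\|\rho_s\|_2^2+c_m\ell^m$. For $n_0=\lceil c_m\ell^m/\gamma'^2\rceil$ we then have $\|\rho_{n_0+1}\|_2\le\gamma'n_0$.

Try $\lambda=\gamma',2\gamma',4\gamma',\dots$, and stop at the first value for which this last inequality holds. That value is at most $8\|h\|_*+8\gamma'\le9$. Since $\rho_{n_0+1}/n_0=\hat p-\frac\lambda{n_0}\sum_sa_s$, we get $\|\Pi h-\Pi\tilde h\|_2\le11\gamma'$. So $|M_k(h-\tilde h,u^L)|\le\gamma/2$. Finally, $\tilde h$ depends only on $w^L$, so $M_k(\tilde h,u)=M_k(\tilde h,u^L)$. Together with Step 1, this proves the lemma.\qed

\end{document}
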